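# Good Explanations Are Hard to Find: The Approximability of Explainable $k$-Means and $k$-Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is explainable if it is produced by a decision tree with $k$ leaves whose nodes compare single features to thresholds. Known algorithms find such a tree at a loss of $O(k\log\log k)$ for $k$-means and $O(\log k)$ for $k$-medians, and some data sets admit no substantially better tree. We study the question that these results leave open: when a good tree does exist, can it be found? We show that it is NP-hard to distinguish data sets with a tree of cost $1+\epsilon$ times the unconstrained $k$-means optimum from data sets on which every tree costs $\Omega(k)$ times that optimum. This raises the known hardness from logarithmic to linear and answers a question of Gupta, Pittu, Svensson and Yuan. For $k$-medians we obtain the factor $(1-\epsilon)\ln k$, which is sharp when reference centers are supplied. Under the Exponential Time Hypothesis, beating either bound takes essentially as long as trying all trees. Both results come from one reduction, which turns any lower bound on the price of explainability into a computational lower bound. Finally, we prove $k^{1-\epsilon}$ hardness for mixtures of $k$ standard Gaussians with widely separated means, and we determine the separation exponent at which the hardness disappears.

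## 1 Introduction

Clustering is often used to summarize data for a human reader, who needs to know why each point was placed in its cluster. A nearest-center rule is a poor answer, since it may involve every feature. Dasgupta, Frost, Moshkovitz and Rashtchian [5] proposed to describe the clusters by a *threshold tree*: a binary tree with $k$ leaves in which each internal node tests a condition $x_i\le\theta$. They asked whether a tree of low $k$-means or $k$-medians cost always exists, and how to find one.

The existence question is now well understood. The *price of explainability* is the worst-case ratio between the cost of the best tree and that of the best unconstrained clustering. It equals $(1+o(1))\ln k$ for $k$-medians and lies between $\Omega(k)$ and $O(k\log\log k)$ for $k$-means [10, 11].

These bounds describe the worst data sets. On many real ones, small trees come close to the unconstrained cost [9]. What a user needs is therefore an algorithm that competes with the best tree *for the given data*. The price of explainability places no limit on such an algorithm. Gupta et al. [11] proved that it must lose a factor of about $\frac12\ln k$. They left open whether explainable $k$-means can be approximated significantly better than its price, a gap that is exponential in size.

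A second hope is that natural data are easier. Dasgupta et al. close their paper by asking for a logarithmic approximation on well-separated clusters, with mixtures of Gaussians as their example. For $k$-means, we show that neither the weaker benchmark nor this assumption, nor both together, allows a logarithmic guarantee.

### 1.1 Our contributions

Table 1 summarizes the bounds.

**Nearly tight hardness.** It is NP-hard to approximate the best threshold tree within $\Omega(k)$ for $k$-means, or within $(1-\epsilon)\ln k$ for $k$-medians (Theorem 4.1). This holds even if some tree is within $1+\epsilon$ of the unconstrained optimum, the clusters are far apart, and near-optimal centers are given. Exhaustive search finds the best tree in time $N^{O(k)}$ on inputs of length $N$. Under the Exponential Time Hypothesis (ETH), our bounds hold against running time $f(k)N^{o(k)}$.

**From price to hardness.** The same phenomenon occurs for every power of every $\ell_p$ distance. Write $P(m)$ for the price of explainability with $m$ clusters. Under ETH, each polynomial-time algorithm has a constant $c$ such that its approximation ratio with $cm$ leaves is at least $P(m)$, for every $m$ (Theorem 4.2). The proof does not need to know the value of $P(m)$.

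**A threshold for Gaussian mixtures.** Consider $k$-means on a mixture of $k$ standard Gaussians in $\mathbb R^d$, so that each cluster has radius about $\sqrt d$. If the means are $k^\gamma\sqrt d$ apart for any fixed $\gamma<1$, the best tree is NP-hard to approximate within $k^{1-\epsilon}$ (Theorem 5.1). At separation $6k\sqrt{d\ln k}$, a greedy tree essentially matches the cost of the true means (Proposition 5.2).

| | $k$-medians | $k$-means | $k$-means, separated Gaussians |
|---|---|---|---|
| Upper bound [11] | $(1+o(1))\ln k$ | $O(k\log\log k)$ | $O(k\log\log k)$ |
| Previous hardness [11] | $(\frac12-o(1))\ln k$ | $(\frac12-o(1))\ln k$ | none |
| **New hardness** | $(1-\epsilon)\ln k$ | $\Omega(k)$ | $k^{1-\epsilon}$ |

*Table 1: Approximating the best threshold tree with $k$ leaves. The upper bounds are in expectation and assume optimal reference centers. Computing the centers costs a further constant factor.*

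### 1.2 Related work

The Iterative Mistake Minimization (IMM) algorithm of [5] loses $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means. Better bounds followed in [2, 7, 10, 15, 16], and then in [11, 18]. Allowing $(1+\delta)k$ leaves lowers the $k$-means price to $\tilde O(\log^2k/\delta)$ [17]. We keep the original budget of $k$ leaves.

The hardness of optimizing decision trees goes back to Hyafil and Rivest [12]. For clustering, Bandyapadhyay et al. [1] proved NP-hardness and W[2]-hardness of exact optimization, and gave an exact algorithm that is polynomial in fixed dimension. Laber [14] proved APX-hardness. The closest result to ours is the $(\frac12-o(1))\ln k$ hardness of Gupta et al. [11], which inherits its gap from the inapproximability of hitting set. Our Theorem 4.1 takes its gap from the geometry, and it does not use the PCP theorem. It builds on two existing examples, the $k$-means instance of Gamlath et al. [10] and the $k$-medians instance of [11]. Theorem 4.2 is similar in spirit to Raghavendra's conversion of integrality gaps into hardness [19], although the techniques are unrelated.

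Gamlath et al. observed that the known examples with a large price already have well-separated clusters. Fleissner, Zarvandi and Ghoshdastidar [8] bound the $k$-medians price of mixture models in terms of coordinate-wise separation. Proposition 5.2 is a simple $k$-means counterpart of their upper bound. We know of no earlier computational lower bound for explaining a Gaussian mixture.

## 2 Preliminaries

A data set $\mathcal X\subseteq\mathbb R^d$ is a finite multiset of rational points. Its encoding length $N$ counts each copy separately. Fix $p\in[1,\infty]$ and $z\ge1$, and measure distances in $\ell_p$. The cost of a cluster $C$ is
$$\min_{\mathbf c}\sum_{\mathbf x\in C}\|\mathbf x-\mathbf c\|_p^z,$$
and the cost of a clustering is the sum over its clusters. The cases $p=z=2$ and $p=z=1$ are $k$-means and $k$-medians. The cost of a set of centers is obtained by charging each point to its nearest center. We write $\mathrm{opt}_k(\mathcal X)$ for the optimal cost with $k$ clusters.

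**Fact 2.1.** *A cluster containing $w$ copies of each of two points at distance $D$ has cost at least $w(D/2)^z$.*

Indeed, one of the two points is at least $D/2$ away from the center.

### 2.1 Threshold trees

A cut $x_i\le\theta$ sends the points that satisfy it to the *lower* child and the others to the *upper* child. A node *contains* the points of $\mathbb R^d$ that reach it. The leaves of a tree $T$ define a clustering, whose cost is $\mathrm{cost}(T)$.

Let $\mathrm{tree}_k(\mathcal X)$ be the least cost of a tree with at most $k$ leaves. The price of explainability is
$$P(k)=\sup_{\mathcal X:\ \mathrm{opt}_k(\mathcal X)>0}\ \frac{\mathrm{tree}_k(\mathcal X)}{\mathrm{opt}_k(\mathcal X)}.$$
An algorithm is a *$\rho$-approximation* if it returns a tree with at most $k$ leaves and cost at most $\rho\cdot\mathrm{tree}_k(\mathcal X)$.

### 2.2 Group Cover

An instance of *Group Cover* has a universe $U$ of $n\ge1$ elements and $g$ nonempty families $\mathcal S_1,\dots,\mathcal S_g$ of subsets of $U$. A solution picks one set from each family so that the union is $U$. We assume that each family contains $\emptyset$, and we put $F=\sum_t|\mathcal S_t|$. By appending families $\{\emptyset\}$, we may assume that $g$ exceeds any given constant.

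To encode SAT, let $U$ be the set of clauses and split the variables into $g$ groups. For each assignment to group $t$, put the set of clauses that it satisfies into $\mathcal S_t$. Groups of size one show that Group Cover is NP-hard.

ETH [13] asserts that for some $s_0>0$, 3-SAT on $v$ variables has no $O(2^{s_0v})$-time algorithm. It implies that deciding whether an $n$-vertex graph has a dominating set of size $g$ is impossible in time $f(g)n^{o(g)}$, for any computable $f$ [3]. Taking every $\mathcal S_t$ to be the family of closed neighborhoods rules out time $f(g)(n+F)^{o(g)}$ for Group Cover.

## 3 Motivating Examples

**Exact explanations are easy to find.** Suppose that some tree separates $k$ reference centers and keeps every point with its center. Then every set of two or more centers can be split without a mistake, by the cut at their lowest common ancestor. Hence IMM, which minimizes mistakes at each node, makes none. In a hard instance, the good tree must therefore move a few points to other clusters, and the difficulty must lie in choosing how.

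**Every first cut may be expensive.** The following example is due to Gamlath et al. [10]. Let $q$ be prime. For each $\alpha\in\mathbb Z_q\setminus\{0\}$ and $\beta\in\mathbb Z_q$, take $R$ features on which the center $\boldsymbol\mu^j$, for $j\in[q]$, has value
$$(\alpha j+\beta)\bmod q\ \in\{0,\dots,q-1\}.$$
There are $d_0=Rq(q-1)$ features. Two distinct centers take each ordered pair of distinct values $R$ times, so their Euclidean distance $\Delta$ satisfies
$$\Delta^2=\frac{Rq^2(q^2-1)}{6}=\frac{d_0\,q(q+1)}6. \tag{1}$$
The data points are $\boldsymbol\mu^j\pm\mathbf e^i$ for all $j$ and all standard basis vectors $\mathbf e^i$. The centers have $k$-means cost $2qd_0$. Any cut that splits the centers also separates some point from its center. This one mistake costs $\Omega(\Delta^2)$, which is $\Omega(q)$ times the cost of the whole clustering.

**A leaf can be spent only once.** Add a feature of tiny scale that records the cluster number. Now the example has a perfect tree. Next, for each clause of a formula, add a point near $\boldsymbol\mu^1$ whose recorded number is wrong. While any of these points is present, cutting the new feature is as expensive as cutting an old one.

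To let the tree remove the clause points, add one heavy cluster near $\boldsymbol\mu^1$ for each variable, and one tiny feature for each literal. Cutting a literal's feature removes the cluster of its variable, together with the clauses that the literal satisfies. The tree cannot use both literals of a variable, because it has only one leaf for that cluster. So it can unlock the useful feature exactly when the formula is satisfiable. The next section makes this precise.

## 4 Hiding a Good Tree

**Theorem 4.1.** *Fix $\epsilon\in(0,1)$ and a polynomial $\Gamma$. Let $\rho(k)=k/400$ for $k$-means and $\rho(k)=(1-\epsilon)\ln k$ for $k$-medians. Given $\mathcal X$ and a sufficiently large $k$, it is NP-hard to distinguish between*
$$\mathrm{tree}_k(\mathcal X)\le(1+\epsilon)\,\mathrm{opt}_k(\mathcal X)\qquad\text{and}\qquad \mathrm{tree}_k(\mathcal X)\ge\rho(k)\,\mathrm{opt}_k(\mathcal X).$$
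*Under ETH, no algorithm does so in time $f(k)N^{o(k)}$, for any computable $f$.*

*These statements hold even if the input includes $k$ centers of cost at most $(1+\epsilon)\mathrm{opt}_k(\mathcal X)$, at mutual distance at least $\Gamma(k)$, with every data point within distance $1$ of one of them.*

Hardness of approximation follows by comparing the cost of an algorithm's tree with the cost of the supplied centers.

**Theorem 4.2.** *Assume ETH. For every $\lambda\ge1$ there is an integer $c$ with the following property. For every objective $(p,z)$, every $m\ge2$ and every $1\le\rho<P(m)$, there is no $\rho$-approximation for $k=cm$ that runs in time $O(N^\lambda)$.*

### 4.1 The construction

We combine a Group Cover instance with the following ingredients.

- A *base* data set $\mathcal Y\subseteq\mathbb R^{d_0}$, with distinct centers $\boldsymbol\mu^1,\dots,\boldsymbol\mu^m$ of cost $V_0>0$ and minimum pairwise distance $\Delta$. The *class* $j(\mathbf y)$ of a point is the index of its nearest center.
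- A target cost $V>V_0$ and an accuracy $\kappa\in(0,1)$.
- A number $b\in\{1,m\}$. The classes $1,\dots,b$ are *guarded*.
- An integer $w$ and a scale $\delta>0$ such that
$$w(\Delta/2)^z\ge V\qquad\text{and}\qquad bnw(3\delta)^z\le\kappa V_0. \tag{2}$$

Set
$$k=m+bg,\qquad \eta=\frac{\min(\delta,1)}{F+m},\qquad W=\left\lceil\max\left\{w,\ V\Big(\frac{2}{\min(\delta,\Delta)}\Big)^z,\ |\mathcal Y|\Big(\frac z\kappa\Big)^z\right\}\right\rceil .$$

The data set $\mathcal X$ has the $d_0$ *base features*, one *label feature*, and a *choice feature* $(j,t,S)$ for each $j\le b$, $t\le g$ and $S\in\mathcal S_t$. Its points are as follows.

| Point | Copies | Base features | Label | Nonzero choice features |
|---|---|---|---|---|
| image of $\mathbf y\in\mathcal Y$ | $1$ | $\mathbf y$ | $j(\mathbf y)\eta$ | none |
| main anchor $j$, for $j\le m$ | $W$ | $\boldsymbol\mu^j$ | $j\eta$ | none |
| spare anchor $(j,t)$, for $j\le b$, $t\le g$ | $W$ | $\boldsymbol\mu^j$ | $j\eta$ | $\delta$ on $(j,t,\emptyset)$, and $\eta$ on every other $(j,t,S)$ |
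| witness $(j,e)$, for $j\le b$, $e\in U$ | $w$ | $\boldsymbol\mu^j$ | $m\eta$ | $\eta$ on every $(j,t,S)$ with $e\in S$ |

Anchors and witnesses with first index $j$ belong to class $j$. There are $k$ distinct anchors, at mutual distance at least $\min(\delta,\Delta)$. A witness is within $(F+m)\eta=\min(\delta,1)$ of the main anchor of its class, and a spare anchor is within $2\delta$ of it. Hence a witness is within $3\delta$ of every anchor of its class.

### 4.2 The two main lemmas

The first lemma identifies the optimal cost and shows that a solution gives a good tree.

**Lemma 4.3.** *The $k$ anchors, used as centers, have cost at most $(1+\kappa)V_0$, and $\mathrm{opt}_k(\mathcal X)\ge(1-\kappa)V_0$. If the Group Cover instance has a solution, then $\mathrm{tree}_k(\mathcal X)\le(1+\kappa)V_0$.*

The second lemma describes every tree that beats the target. The *trunk* of a tree is the set of nodes that contain the main anchor of some guarded class.

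**Lemma 4.4.** *Let $T$ have at most $k$ leaves and cost less than $V$ on $\mathcal X$.*

*(a) Every leaf contains exactly one anchor. In particular, every cut has an anchor on each side.*

*(b) A cut on a choice feature sends all points with value $0$ to the lower child. These include all images and main anchors in the node.*

*(c) Let $u$ be a trunk node with no label cut above it. If $u$ contains an anchor of class $j$, then it contains main anchor $j$.*

*(d) If some trunk node cuts the label feature, then a solution to the Group Cover instance can be computed from $T$ in polynomial time.*

We first deduce the theorems. In each case, it remains to show that a tree of cost less than $V$ has a label cut on its trunk.

### 4.3 Proof of Theorem 4.1

Take $b=1$, so that the trunk is the path of main anchor $1$. Put $\kappa=\epsilon/25$ and $\delta=\Gamma(k)$, which we may assume is a positive integer. Note that $(1+\kappa)/(1-\kappa)\le1+\epsilon$.

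**The $k$-means case.** Choose a prime $q\in[g,2g]$ and let $\mathcal Y$ be the example of Section 3, with $R=\lceil9n\delta^2/\kappa\rceil$. Then $m=q$, $k=q+g$ and $V_0=2qd_0$. Set $V=\Delta^2/16$ and $w=1$. Condition (2) holds, and $\Delta\ge\max(\delta,2)$. By (1),
$$\frac V{V_0}=\frac{q+1}{192}\ge\frac k{384}\ge(1+\kappa)\rho(k).$$

Suppose that $\mathrm{cost}(T)<V$ and the trunk has no label cut. By Lemma 4.4(a), the main anchors are eventually separated. By (b), this requires a base cut on the trunk, and all images reach the first such cut $x_i\le\theta$.

Both sides of this cut contain anchors, so $0\le\theta<q-1$. Let $j$ be the class with $\mu^j_i=\lfloor\theta\rfloor$. The image of $\boldsymbol\mu^j+\mathbf e^i$ goes to the upper child, which contains no anchor of class $j$. It therefore shares a leaf with an anchor at distance at least $\Delta-1\ge\Delta/2$. Fact 2.1 gives $\mathrm{cost}(T)\ge\Delta^2/16=V$, a contradiction.

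**The $k$-medians case.** We use a deterministic version of the hitting-set example of [11]. Let $a=\lceil8/\epsilon\rceil$ and $h=\lfloor(a-3)\ln g\rfloor$. We need a family $\mathcal A$ of $h$-subsets of $[ah]$ such that every $h$-subset of $[ah]$ is disjoint from some member of $\mathcal A$.

A random $h$-subset avoids a fixed one with probability
$$\prod_{i<h}\Big(1-\frac h{ah-i}\Big)\ge\Big(1-\frac1{a-1}\Big)^h\ge e^{-h/(a-2)}.$$
So we can repeatedly pick a set that avoids at least this fraction of the $h$-subsets not yet avoided. There are fewer than $e^{ah}$ subsets, so the process ends with
$$|\mathcal A|\le\lceil ah\,e^{h/(a-2)}\rceil<g$$
for large $g$. Each step can be done by exhaustive search, since $2^{ah}$ is polynomial in $g$.

Let $R=\lceil3nh\delta/\kappa\rceil$, and index the base features by $[ah]\times[R]$. The centers are $\boldsymbol\mu^1=\mathbf 0$ and the indicator vectors of $A\times[R]$ for $A\in\mathcal A$. The set $\mathcal Y$ consists of the standard basis vectors. Then $k\le2g$, $V_0=ahR$ and $\Delta\ge2R\ge\delta$. Set $V=h(hR-1)$ and $w=h^2$. Condition (2) holds, and for large $g$,
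$$\frac V{V_0}\ge\frac{h-1}a\ge\Big(1-\frac4a\Big)\ln k\ge(1+\kappa)\rho(k).$$

Suppose that $\mathrm{cost}(T)<V$ and the trunk has no label cut. By Lemma 4.4(a) and (b), the base cuts on the trunk have thresholds in $[0,1)$ and separate $\mathbf 0$ from all other centers. Their features meet every $A\times[R]$, so there are more than $h$ distinct such features.

For each such feature $i$, the image of $\mathbf e^i$ leaves the trunk. By (b), it leaves at a base cut, whose upper child contains no anchor of class $1$. So it shares a leaf with an anchor at distance at least $hR-1$. Since $W\ge|\mathcal Y|$, we can pair each of these images with its own copy of that anchor. By the triangle inequality each pair costs at least $hR-1$. Thus $\mathrm{cost}(T)\ge V$, a contradiction.

**Completing the proof.** In both cases, Lemma 4.4(d) shows that a tree of cost less than $V$ yields a solution. If there is no solution, then
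$$\mathrm{tree}_k(\mathcal X)\ge V\ge\rho(k)(1+\kappa)V_0\ge\rho(k)\,\mathrm{opt}_k(\mathcal X).$$
If there is one, Lemma 4.3 gives $\mathrm{tree}_k(\mathcal X)\le(1+\epsilon)\mathrm{opt}_k(\mathcal X)$.

The anchors serve as the supplied centers. They are $\delta=\Gamma(k)$ apart, every point is within distance $1$ of one, and Lemma 4.3 bounds their cost. The construction takes polynomial time and has $g\le k\le3g$, so both hardness claims follow from Section 2.2. ∎

### 4.4 Proof of Theorem 4.2

Let $g=\lceil6\lambda/s_0\rceil$ and $c=g+1$. Suppose that a $\rho$-approximation as in the statement exists, with $\rho<P(m)$. Fix a data set $\mathcal Y$, distinct rational centers of cost $V_0$, and rationals $\kappa,V$ such that
$$\rho(1+\kappa)V_0<V\le\mathrm{tree}_m(\mathcal Y).$$
Guard all classes, so that $b=m$ and $k=cm$. Condition (2) holds with a constant $w$ and a rational $\delta=\Theta(n^{-1/z})$. Then $W=O(n)$ and $N=O((n+F)^3)$. The implied constants depend on the fixed choices, but the exponent does not.

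Suppose that $\mathrm{cost}(T)<V$ and the trunk has no label cut. At a base cut on the trunk, Lemma 4.4(a) and (c) show that both children contain a main anchor, so both lie on the trunk. At a choice cut, all images and main anchors go to the lower child. Hence the images end in the $m$ leaves of the main anchors.

Skipping the choice cuts turns the trunk into a threshold tree on $\mathcal Y$ with $m$ leaves, which partitions $\mathcal Y$ as $T$ partitions the images. Deleting points or features does not increase the cost of a cluster. So $\mathrm{cost}(T)\ge\mathrm{tree}_m(\mathcal Y)\ge V$, a contradiction. Every tree of cost less than $V$ therefore yields a solution, by Lemma 4.4(d).

Now encode a 3-SAT formula on $v$ variables using $g$ groups of nearly equal size. Then $n=O(v^3)$ and $F=O(2^{v/g})$. If the formula is satisfiable, the algorithm returns a tree of cost at most $\rho(1+\kappa)V_0<V$. From its at most $k-1$ cuts we read off a satisfying assignment, which we can check. This decides 3-SAT in time $2^{3\lambda v/g}\,\mathrm{poly}(v)=O(2^{s_0v})$, contradicting ETH. ∎

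### 4.5 Proof of Lemma 4.3

Charge each image to the main anchor of its class, and each witness to any anchor of its class. The images pay $V_0$ in total. The witnesses pay at most $bnw(3\delta)^z\le\kappa V_0$. This bounds the cost of the anchors.

Given a solution $S_1,\dots,S_g$, we realize such an assignment by a tree. For each $j\le b$ and $t\le g$ in turn, cut feature $(j,t,S_t)$ at threshold $0$ and make the upper child a leaf. This leaf holds only spare anchor $(j,t)$ and witnesses of class $j$. Since the sets cover $U$, no witness survives all $bg$ cuts. Then $m-1$ label cuts separate the classes of the remaining points. The tree has $bg+m=k$ leaves and cost at most $(1+\kappa)V_0$.

For the lower bound, consider any $k$ centers of cost at most $V_0$. Each anchor has $W$ copies, so it is within $\xi=(V_0/W)^{1/z}$ of a center. Since $V_0<V$, the choice of $W$ gives $\xi<\min(\delta,\Delta)/2$. Distinct anchors therefore use distinct centers, and so every center is within $\xi$ of an anchor.

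It follows that the image of $\mathbf y$ is at distance at least $\|\mathbf y-\boldsymbol\mu^{j(\mathbf y)}\|_p-\xi$ from every center. By Minkowski's inequality, the cost is at least
$$\big(V_0^{1/z}-\xi|\mathcal Y|^{1/z}\big)^z\ge(1-\kappa/z)^zV_0\ge(1-\kappa)V_0.\qquad∎$$

### 4.6 Proof of Lemma 4.4

(a) By Fact 2.1, two anchors in one leaf cost at least $W(\min(\delta,\Delta)/2)^z\ge V$. There are $k$ anchors and at most $k$ leaves.

(b) The lower child contains an anchor, and choice values are nonnegative. So the threshold is nonnegative.

(c) Since $u$ contains a main anchor, the path to $u$ takes the lower child at every choice cut. All main anchors satisfy these conditions. The other cuts on the path are base cuts, on which all anchors of a class agree.

(d) Let $u$ be a trunk node of least depth that cuts the label feature, say at threshold $\theta$. Let $j$ be the smallest class with an anchor in $u$. Then $j\le b$, because $u$ is on the trunk. Both children contain anchors, so $j\eta\le\theta<m\eta$.

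Fix $t\le g$. The only anchor that is positive on a feature $(j,t,S)$ is spare anchor $(j,t)$. By (a) and (b), a cut on such a feature above $u$ sends this anchor to its upper child, off the path to $u$. This can happen only once. Let $S_t$ be the set used in that cut, or $\emptyset$ if there is no such cut.

We claim that $S_1,\dots,S_g$ cover $U$. Suppose that $e$ is uncovered. Then witness $(j,e)$ agrees with main anchor $j$ on every feature cut above $u$, so it reaches $u$ by (c). Its label is $m\eta>\theta$, so it goes to the upper child, which has no anchor of class $j$. It therefore shares a leaf with an anchor at distance at least $\Delta$. Fact 2.1 and (2) give $\mathrm{cost}(T)\ge V$, a contradiction. ∎

## 5 Mixtures of Gaussians

The witnesses of Section 4 are carefully placed outliers. We now show that hardness persists when every cluster is exactly a standard Gaussian.

In this section the objective is $k$-means. The input lists the weights and means of a mixture $\nu$ of $k$ distributions $\mathcal N(\boldsymbol\mu^j,I_d)$, and costs are expectations over $\nu$. We have
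$$d\,k^{-2/d}\le\mathrm{opt}_k(\nu)\le d. \tag{3}$$
The upper bound uses the means as centers. The lower bound holds for each component separately: by the Gaussian rate-distortion bound, any $k$ centers have mean squared error at least $dk^{-2/d}$ on a standard Gaussian [4, Chapter 10].

**Theorem 5.1.** *Fix $\gamma,\epsilon\in(0,1)$. For mixtures of $k$ standard Gaussians in $\mathbb R^d$ whose means are at least $k^\gamma\sqrt d$ apart, it is NP-hard to distinguish between*
$$\mathrm{tree}_k(\nu)\le(1+\epsilon)\,\mathrm{opt}_k(\nu)\qquad\text{and}\qquad\mathrm{tree}_k(\nu)\ge k^{1-\epsilon}\,\mathrm{opt}_k(\nu).$$
*If $\gamma<1/2$, this holds even with equal mixing weights.*

### 5.1 Proof overview

A cut that passes close to a mean splits that component, and both pieces then need a leaf. We arrange for the tree to have a small number of leaves to spare. The means are placed so that the tree must split some components before it can separate the others, and choosing which ones amounts to choosing a set cover.

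We use the following hardness result [20, 6]. There is a constant $c_0>0$ such that, given a family $\mathcal S$ covering a universe $U$ and an integer $s\le M:=|U|+|\mathcal S|$, it is NP-hard to distinguish whether $s$ sets suffice to cover $U$ or more than $c_0s\ln M$ are needed. We may assume that $M$ is large, and asymptotic notation below refers to $M\to\infty$.

### 5.2 The construction

Put
$$L=\lceil(\ln M)^{2/3}\rceil,\qquad r=Ls,\qquad G=LM,\qquad\Lambda=4G.$$
Then $r\le G$, and in the negative case no $r$ sets cover $U$. Let $A$ be a sufficiently large constant depending on $\gamma$ and $\epsilon$. Choose a prime $q\in[\Lambda^A,2\Lambda^A]$ and let $k=q+r$. Thus $\Lambda\le k^{1/A}$ and $k\le 2q$.

There are $q$ *core* components. Each set and each element owns a *block* of $L$ core components. The remaining $q-G$ core components are *ordinary*. Give each core component a *rank* in $\{1,\dots,L\}$, so that each block has one member of every rank and each rank is held by more than $r$ ordinary components.

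The core means have the following features. Unspecified values are $0$.

- **Base features.** The $q(q-1)$ features of Section 3 with $R=1$, divided by $\Lambda$.
- **A set feature for each $S\in\mathcal S$.** Members of the block of $S$ take their rank. Members of the blocks of elements of $S$ take $L+1$.
- **An exit feature for each ordinary component $j$.** Component $j$ takes $L+1$. Members of all element blocks take their rank.
- **An exit feature for each block member $j$.** Component $j$ takes $L+1$. All ordinary components take their rank.

Finally, add $r$ *extra* components and one *private feature* for each. The dimension is then $d=q^2+|\mathcal S|+r\le2q^2$. The mean of an extra component equals that of a fixed ordinary component, except on its private feature, where it takes an integer value $B\in[k^\gamma\sqrt d,\,2k^\gamma\sqrt d]$.

Each extra component has weight $\omega=1/k$ if $\gamma<1/2$, and $\omega=k^{-3}$ otherwise. The core components share the remaining weight equally, so each has weight at least $1/k$. For large $A$,
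$$r\omega B^2=o(d). \tag{4}$$

By (1), the core means are at mutual distance at least $\Delta$, where
$$\Delta^2=\frac{q^2(q^2-1)}{6\Lambda^2}\ge\frac{dq^2}{24\Lambda^2}. \tag{5}$$
For large $A$, all $k$ means are therefore at least $k^\gamma\sqrt d$ apart. All squared distances between means are $O(k^2d)$. The construction takes polynomial time, and (3) gives $(1-o(1))d\le\mathrm{opt}_k(\nu)\le d$. Theorem 5.1 now follows from two lemmas.

**Lemma 5.2.** *If $s$ sets cover $U$, then $\mathrm{tree}_k(\nu)\le(1+o(1))d$.*

**Lemma 5.3.** *If no $r$ sets cover $U$, then $\mathrm{tree}_k(\nu)\ge k^{1-\epsilon}d$.*

### 5.3 Proof of Lemma 5.2

All cuts have threshold $(L+1)/2$. Each node carries a list of core components, and the root lists all $q$ of them.

1. For each set $S$ of the cover in turn, cut its set feature and continue in the lower child. The listed blocks of elements of $S$ move to the upper child. The block of $S$ is listed in both children. Everything else moves to the lower child.
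2. The last lower child lists no element block. Split off its ordinary components one at a time, using their exit features.
3. Every remaining list of size greater than one contains only block members. Split these lists into singletons, using the exit features of their members.

Only the set cuts duplicate components, so the tree has at most $q+Ls=k$ leaves. As the center of each leaf, use the mean of the component listed there.

At every cut, a listed component either is listed in both children, or has value $0$ or $L+1$ and is listed on the corresponding side. So a sample from a core component reaches a leaf centered at its own mean, provided that all its noise coordinates are below $L/2$ in absolute value. Under the same condition, a sample from an extra component reaches the leaf of the ordinary component that it copies. These samples contribute at most $d+r\omega B^2$, which is $(1+o(1))d$ by (4).

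The condition fails with probability at most $2de^{-L^2/8}$. This is smaller than any inverse polynomial in $k$, because $L^2\ge(\ln M)^{4/3}$ and $\ln k=O(\ln M)$. The distance from a sample to its farthest mean has fourth moment $O(k^4d^2)$. By Cauchy–Schwarz, the failures contribute $o(d)$. ∎

### 5.4 Proof of Lemma 5.3

Suppose that $T$ has at most $k$ leaves and cost less than $k^{1-\epsilon}d$. Define a path, the *spine*, by starting at the root and always moving to a child that contains at least as many ordinary means as its sibling. Stop after $\Lambda$ steps or at a leaf.

The *frontier* consists of the last spine node and the siblings of the spine nodes. It has at most $\Lambda+1$ nodes, which partition both $\mathbb R^d$ and the leaves of $T$. A core component is *present* at a frontier node if a sample from it reaches that node with probability at least $1/(10\Lambda)$. Every core component is present somewhere. Call it *intact* if it is present at exactly one frontier node, its *home*, and *broken* otherwise.

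**Claim 5.4.** *The subtree of a frontier node has at least as many leaves as there are core components present at it. Consequently, at most $r$ components are broken.*

*Proof.* Let $j$ be present at $u$. Suppose that every leaf center $\mathbf c$ in the subtree of $u$ is at least $\Delta/2$ from $\boldsymbol\mu^j$. We have
$$\|\mathbf x-\mathbf c\|^2\ge\tfrac12\|\boldsymbol\mu^j-\mathbf c\|^2-\|\mathbf x-\boldsymbol\mu^j\|^2.$$
Integrating over the samples of $j$ that reach $u$, and using (5), gives
$$\mathrm{cost}(T)\ge\frac1k\Big(\frac{\Delta^2}{80\Lambda}-d\Big)\ge\frac dk\Big(\frac{q^2}{1920\Lambda^3}-1\Big)\ge k^{1-\epsilon}d$$
when $A>3/\epsilon$. This is a contradiction. Hence some leaf center in the subtree is at distance less than $\Delta/2$ from $\boldsymbol\mu^j$. No center is this close to two core means, which proves the first statement. The second follows because there are $q$ core components and at most $q+r$ leaves. ∎

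An intact component has at least $0.9$ of its mass at its home. A standard normal variable is below $1$ with probability less than $0.85$. Therefore the mean of an intact component reaches its home, and *it is at distance more than $1$ from the threshold of every cut on the way*.

We next find a large set of intact means that no such cut can split. Call a set or an element *damaged* if its block has a broken member. The damaged sets, together with one set containing each damaged element, number at most $r$. So they do not cover $U$. Hence some element $e$ is undamaged and lies in no damaged set.

Let $K$ consist of the intact ordinary components, the block of $e$, and the blocks of all undamaged sets. Every member of $K$ is intact.

**Claim 5.5.** *On every feature, consecutive values of the means in $K$ differ by at most $1$.*

*Proof.* The set $K$ omits at most $G+r$ core components. So on a base feature the gaps are at most $(G+r+1)/\Lambda\le1$. On a private feature, or on the set feature of a damaged set, all of $K$ has value $0$.

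On each other feature the values lie in $\{0,\dots,L+1\}$, and it suffices to find all of $1,\dots,L$ among them. On the set feature of an undamaged set, that set's block supplies these values. On the exit feature of an ordinary component, the block of $e$ does. On the exit feature of a block member, the intact ordinary components do, since each rank has more than $r$ ordinary holders. ∎

We show by induction that every spine node contains all means in $K$. Suppose that a spine node other than the last contains them. If its cut split them, then by Claim 5.5 its threshold would be within $1$ of an intact mean on the way to its home, which is impossible. So they all enter one child. This child has at least $q-G-r>r$ ordinary means, while its sibling has at most $r$. It is therefore the next spine node.

The last spine node is thus the home of every member of $K$. By Claim 5.4, its subtree has at least $q-G-r\ge2$ leaves. So it is not a leaf, and the spine has exactly $\Lambda$ steps. Each of the $\Lambda$ siblings contributes another leaf. In total, $T$ has at least
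$$q-G-r+\Lambda>q+r=k$$
leaves, a contradiction. ∎

### 5.5 Larger separation makes the problem easy

The range $\gamma<1$ in Theorem 5.1 cannot be extended past $1$ in high dimension.

**Proposition 5.2.** *If the means are at least $6k\sqrt{d\ln k}$ apart, then a tree with $k$ leaves and cost at most $(1+O(1/k))d$ can be found in polynomial time. By (3), this is $(1+o(1))\mathrm{opt}_k(\nu)$ as $k\to\infty$ with $d\ge\ln^2k$.*

*Proof.* At each node with two or more means, find the widest gap between consecutive values of these means on any feature, and cut at its midpoint. Use the means as leaf centers.

Let $D$ be the diameter of the means at a node. Some feature has range at least $D/\sqrt d$, so the cut has margin
$$\sigma\ge\frac{D}{2k\sqrt d}\ge3\sqrt{\ln k}.$$
A sample $\boldsymbol\mu^j+\mathbf Z$ that is first separated from its mean at this node, by feature $i$, pays at most $2\|\mathbf Z\|^2+2D^2$. Such samples contribute at most
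$$\mathbb E\big[(2\|\mathbf Z\|^2+2D^2)\,\mathbf 1\{|Z_i|\ge\sigma\}\big]=O\big(k^2d\,\sigma^2e^{-\sigma^2/2}\big)=O(d/k^2).$$
There are $k-1$ internal nodes, and the samples that stay with their means contribute at most $d$. ∎

## 6 Conclusion

The existing algorithms for explainable clustering were designed for data sets that have no good tree. We have shown that their guarantees are essentially the best possible for efficient algorithms even on data sets that have an almost perfect one. For $k$-means, this remains true up to a factor of $k^\epsilon$ on widely separated Gaussian mixtures.

Several questions remain. Our instances have polynomially many features, whereas the best tree can be computed exactly in fixed dimension [1]. It would be useful to know the best efficient ratio in logarithmic dimension. For Gaussian mixtures with equal weights, we obtain the factor $k^{1-\epsilon}$ only when $\gamma<1/2$, and the best ratio for $1/2\le\gamma<1$ is open. Finally, our reductions use clusters that are much lighter, or much closer together, than the rest. Better algorithms may exist when all cluster sizes and all distances between centers are comparable.
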